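# The Constant Approximation Bound for the Completely Positive Polar Operator by Expanding One Square

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex two-layer model of Ganapathiraman et al. (2018) is trained by repeatedly maximizing a positive semi-definite quadratic form over nonnegative unit vectors. Their main guarantee is that, in dimension $t$, a $\frac14$-approximate maximizer can be found in $O(t^2)$ time. We prove this by expanding one square and dropping two nonnegative terms. No decomposition of the matrix is needed, and positivity is used at a single nonnegative vector, so the proof also covers *copositive* matrices. The original analysis takes for granted that a top eigenvector costs $O(t^2)$. In a separate result we remove that convention, using a randomized algorithm that performs $O(t^2)$ operations in total.

## 1. Introduction

Maximizing a quadratic form over nonnegative unit vectors is a recurring task in machine learning, best known as nonnegative principal component analysis (Zass & Shashua, 2006; Montanari & Richard, 2014). It is also the linear subproblem, or *polar operator*, of conditional gradient methods on the completely positive cone. Ganapathiraman et al. (2018) met it in this role when they convexified two-layer ReLU networks.

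The problem is NP-hard, since it contains copositivity testing (Murty & Kabadi, 1987). The guarantee announced in the abstract of Ganapathiraman et al. therefore rests on an approximation result, their Theorem 3, which we take as their main theorem: for a positive semi-definite (PSD) matrix of order $t$, a quarter of the optimum is attainable in $O(t^2)$ time. Their proof factors the matrix, splits a top eigenvector into positive and negative parts, compares the images of the two parts, and applies a norm inequality.

A second route is rank-one approximation. Asteris et al. (2014) developed it for the sparse version of the problem, and without the sparsity constraint it gives the ratio $\frac12$. The same calculation appears, as a heuristic for random matrices, in Bandeira et al. (2020, Eq. 6). It is the shortest earlier argument that we know.

Both routes decompose the matrix, and both use positivity on the whole space. The purpose of this paper is to show that neither step is needed. We keep the familiar solution, the positive part of a top eigenvector $\mathbf v$, but view it as the midpoint of $\mathbf v$ and its entrywise absolute value. The bound is then read off from one identity (§3). Comparing a form at these two vectors is an old device of Perron–Frobenius theory, which Haynsworth & Hoffman (1969) applied to copositive matrices. Neither the rounding rule nor its ratio on PSD matrices is new.

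Section 3 replaces the original proof in full, under the same accounting of time. We then supply a step that the original leaves unproved, by showing how the spectral computation can fit in $O(t^2)$ operations (§4).

## 2. The Polar Operator

We write $\mathbf x'$ for the transpose, $|\mathbf x|$ for the entrywise absolute value, and $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix. Vector inequalities are entrywise. For a symmetric $G\in\mathbb R^{t\times t}$, the problem is

$$\mathrm{OPT}:=\max\{\mathbf x'G\mathbf x:\ \mathbf x\ge \mathbf 0,\ \|\mathbf x\|\le 1\}.\tag{1}$$

**Definition 1.** *A feasible point $\mathbf x$ of (1) is $\alpha$-approximate if $\mathbf x'G\mathbf x\ge\alpha\,\mathrm{OPT}$.*

The matrix $G$ is *copositive* if $\mathbf x'G\mathbf x\ge0$ for all $\mathbf x\ge\mathbf 0$. Every PSD matrix is copositive. Throughout, $\lambda$ is the largest eigenvalue of $G$, that is, the maximum of the form on the unit sphere. For copositive $G$ we thus have $\lambda\ge\mathrm{OPT}\ge0$.

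In the two-layer model, $t$ is the number of training examples and $G$ is a negative gradient, which is always PSD. Ganapathiraman et al. pass from (1) to their training objective by citing Cheng et al. (2016). That step uses only the approximation ratio, and we do not revisit it.

## 3. Constant Approximation from One Identity

**Theorem 1.** *Let $G$ be PSD, or merely copositive. Given a unit top eigenvector $\mathbf v$ of $G$, a $\frac14$-approximate solution to (1) can be found in $O(t)$ further operations.*

*Proof.* Negate $\mathbf v$ if necessary so that $\mathbf v'|\mathbf v|\ge0$, and output $\mathbf x=\frac12(\mathbf v+|\mathbf v|)$. This takes $O(t)$ operations, and $\mathbf x$ is feasible because $\mathbf 0\le\mathbf x\le|\mathbf v|$. Since $G\mathbf v=\lambda\mathbf v$,

$$4\,\mathbf x'G\mathbf x\;=\;\lambda+2\lambda\,\mathbf v'|\mathbf v|+|\mathbf v|'G|\mathbf v|\;\ge\;\lambda\;\ge\;\mathrm{OPT}.\qquad\square\tag{2}$$

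Charging $O(t^2)$ for the eigenvector, as Ganapathiraman et al. do, gives their Theorem 3.

### 3.1. Comparison with earlier proofs

Write $\mathbf v_\pm=\frac12(|\mathbf v|\pm\mathbf v)$. The original proof factors $G=H'H$, selects the larger of $\|H\mathbf v_+\|$ and $\|H\mathbf v_-\|$, and bounds $\|H\mathbf v\|^2$ by $2\|H\mathbf v_+\|^2+2\|H\mathbf v_-\|^2$. The rank-one proof first derives $G\succeq\lambda\mathbf v\mathbf v'$ from the spectral decomposition. It then evaluates this matrix inequality at the longer of $\mathbf v_\pm$, after normalization.

Both are already short, so the saving is best measured by the steps that disappear (Table 1).

| | Original proof | Rank-one proof | Proof above |
|---|---|---|---|
| Decomposition of $G$ | $G=H'H$ | spectral | none |
| Auxiliary inequality | $\Vert\mathbf a-\mathbf b\Vert^2\le2\Vert\mathbf a\Vert^2+2\Vert\mathbf b\Vert^2$ | $G\succeq\lambda\mathbf v\mathbf v'$ | none |
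| Positivity invoked on | all of $\mathbb R^t$ | all of $\mathbb R^t$ | one nonnegative vector |
| Work once $\mathbf v$ is known | $O(t^2)$ | $O(t)$ | $O(t)$ |

*Table 1.* Ingredients of the three proofs.

The decompositions are not hidden in (2), because (2) remains valid when they are unavailable. For example, the form $(x_1-x_2)^2+2x_3x_4$ is copositive and indefinite. Its matrix has no factorization $H'H$ and violates $G\succeq\lambda\mathbf v\mathbf v'$, yet Theorem 1 applies to it.

### 3.2. Further consequences of the identity

**Normalization.** Since $2\|\mathbf x\|^2=1+\mathbf v'|\mathbf v|$, the identity in (2) also gives $4\,\mathbf x'G\mathbf x\ge2\lambda\|\mathbf x\|^2$. Hence $\hat{\mathbf x}=\mathbf x/\|\mathbf x\|$ satisfies

$$\lambda/2\;\le\;\hat{\mathbf x}'G\hat{\mathbf x}\;\le\;\mathrm{OPT}\;\le\;\lambda.\tag{3}$$

So the ratio $\frac12$ of the rank-one proof holds for all copositive matrices.

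**Tightness.** Take the form $(x_1-x_2)^2+(2-\eta)x_3^2$ with $0<\eta<1$. Here $\mathrm{OPT}=2-\eta$ and $\mathbf v=\pm(1,-1,0)'/\sqrt2$. The points $\mathbf x$ and $\hat{\mathbf x}$ have values $\frac12$ and $1$. Letting $\eta\to0$ shows that the ratios $\frac14$ and $\frac12$ are sharp for these two outputs.

**Arbitrary symmetric matrices.** Let $\mu$ be the minimum of the form over nonnegative unit vectors. Then $G-\mu I$ is copositive and has the same top eigenvectors as $G$. Applying (3) to it gives $\hat{\mathbf x}'G\hat{\mathbf x}\ge\frac12(\lambda+\mu)$. Thus the value of $\hat{\mathbf x}$ is always at least halfway from the worst value on nonnegative unit vectors to the best. The algorithm does not need to know $\mu$.

## 4. Computational Cost of the Spectral Step

Some spectral computation is unavoidable: by (3), any $\frac14$-approximate solution determines $\lambda$ within a factor of $8$. The charge of $O(t^2)$ for it is a convention, however. Without a spectral gap, the standard guarantees for the power and Lanczos methods need on the order of $\log t$ matrix-vector products even for constant accuracy (Kuczyński & Woźniakowski, 1992). This gives $O(t^2\log t)$ time.

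The convention can be removed by randomization. We count real arithmetic operations, comparisons, square roots, array accesses and uniform random draws at unit cost.

**Theorem 2.** *Let $G$ be PSD and $0<\epsilon<\frac16$. Algorithm 1 uses $O(t^2/\epsilon^2)$ operations and, with probability at least $1-1/t$, returns a $(\frac12-3\epsilon)$-approximate solution to (1). In particular, $\epsilon=\frac1{12}$ gives the ratio $\frac14$ in $O(t^2)$ operations, with no eigenvector supplied.*

The algorithm combines two known ideas. Random rounding of the entries barely changes the spectrum (Achlioptas & McSherry, 2007). A matrix of small integers can be applied to a vector a factor $\log t$ faster after preprocessing, as in the Four Russians and mailman algorithms (Arlazarov et al., 1970; Liberty & Zucker, 2009). This saving pays for the logarithmic number of power iterations. The proof is in Appendix A.

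> **Algorithm 1: Polar operator in quadratic time**
>
> 1. If $t=1$ or $G=0$, return the coordinate vector $\mathbf e_1$. Otherwise rescale $G$ so that $\sum_{i,j}|G_{ij}|=4t^2/\epsilon$.
> 2. Independently for $i\le j$, draw $K_{ij}\in\{\lfloor G_{ij}\rfloor,\lfloor G_{ij}\rfloor+1\}$ with mean $G_{ij}$, and set $K_{ji}=K_{ij}$.
> 3. Draw $\mathbf y_0$ uniformly from $[-1,1]^t$. With $k=\lceil3/\epsilon\rceil\lceil\log_2t\rceil$, compute $\mathbf y_j=K\mathbf y_{j-1}$ for $j=1,\dots,k$ by table lookup (Lemma 2).
> 4. If $\mathbf y_k=\mathbf 0$, return $\mathbf e_1$. Otherwise set $\mathbf v=\mathbf y_k/\|\mathbf y_k\|$.
> 5. Normalize the nonzero vectors among $\frac12(|\mathbf v|\pm\mathbf v)$, and return the one with the larger objective value.

## 5. Conclusions and Future Work

The constant approximation bound for the polar operator follows from the single identity (2), which also extends it from PSD to copositive matrices. The quadratic running time holds under the original eigenvector convention, and it holds without that convention if randomization is allowed.

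We do not obtain a *deterministic* $O(t^2)$ bound without the convention, and neither does the original proof. By (3), such a bound would give a deterministic constant-factor estimate of the norm of a PSD matrix in linear time. The fast deterministic methods that we know give only additive guarantees (Bhattacharjee et al., 2023; Ivan & Vladu, 2026).

## A. Proofs

This appendix serves Theorem 2 only. The one result we quote is the inequality of Hoeffding (1963): if $S$ is a sum of independent mean-zero variables lying in intervals of lengths $\ell_i$, then $\Pr(|S|\ge a)\le2\exp(-2a^2/\sum_i\ell_i^2)$ for $a>0$. The first lemma is the usual net argument (Vershynin, 2018, §4.4), with explicit constants.

**Lemma 1.** *Let $E$ be a random symmetric $t\times t$ matrix. Suppose the entries $E_{ij}$, $i\le j$, are independent, have mean zero, and each lie in a fixed interval of length $1$. Then $\Pr(\|E\|>4\sqrt t)\le3^{-t}$.*

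*Proof.* Let $\mathcal N$ be a maximal set of unit vectors at pairwise distances greater than $\frac14$. The balls of radius $\frac18$ around them are disjoint and lie in a ball of radius $\frac98$, so $\mathcal N$ has at most $9^t$ points.

Choose a unit $\mathbf w$ with $|\mathbf w'E\mathbf w|=\|E\|$, and $\mathbf z\in\mathcal N$ within distance $\frac14$ of it. Then $|\mathbf w'E\mathbf w-\mathbf z'E\mathbf z|=|(\mathbf w-\mathbf z)'E(\mathbf w+\mathbf z)|\le\frac12\|E\|$. Hence $\|E\|\le2\max_{\mathbf z\in\mathcal N}|\mathbf z'E\mathbf z|$.

For a fixed unit $\mathbf z$, the squared interval lengths of the independent terms of $\mathbf z'E\mathbf z$ sum to $\sum_iz_i^4+4\sum_{i<j}z_i^2z_j^2\le2$. So $\Pr(|\mathbf z'E\mathbf z|\ge2\sqrt t)\le2e^{-4t}$. As $e^4>54$, the union bound gives failure probability at most $2(9e^{-4})^t\le2\cdot6^{-t}\le3^{-t}$. $\square$

**Lemma 2.** *Let $K$ be a $t\times t$ integer matrix with $t\ge2$, and let $N=t^2+\sum_{i,j}|K_{ij}|$. After $O(N)$ preprocessing, $K\mathbf y$ can be computed for any $\mathbf y\in\mathbb R^t$ in $O(N/\log t)$ operations.*

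*Proof.* Encode row $i$ as a program that moves a pointer along $\mathbf y$, starting at position $1$. There are three instructions: *add* the current entry, *subtract* it, and *advance*. For $j=1,\dots,t$, the program adds or subtracts $|K_{ij}|$ times, according to the sign of $K_{ij}$, and then advances. It computes $(K\mathbf y)_i$, and the $t$ programs have total length $N$.

Cut each program into blocks of $L=\lceil\frac12\log_3t\rceil$ instructions, padding its last block with advances. This gives at most $N/L+t$ blocks. For a given $\mathbf y$, the contribution of a block depends only on its *type*, meaning its starting position in $\{1,\dots,t\}$ and its instruction string. There are $t\,3^L\le3t^{3/2}$ types. Preprocessing records the type of each block as an array index, in $O(N)$ operations.

Given $\mathbf y$, tabulate the contributions of all types, reading $y_j=0$ for $j>t$. Then sum each row with one lookup per block. The cost is $O(t^{3/2}L+N/L+t)$, which is $O(N/\log t)$ because $N\ge t^2$. $\square$

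### Proof of Theorem 2

The output is always feasible, and it is optimal if $t=1$ or $G=0$. Assume otherwise. Rescaling preserves approximation ratios, so let $G$ and $\lambda$ refer to the rescaled matrix.

**Cost.** Since $|K_{ij}|\le|G_{ij}|+1$, we have $N\le(4/\epsilon+2)t^2$. The floors in step 2 can be found by counting, in $O(t^2/\epsilon)$ operations altogether. By Lemma 2, step 3 costs $O(N+kN/\log t)=O(t^2/\epsilon^2)$. Everything else costs $O(t^2)$.

**Rounding the matrix.** Each column of $G$ has Euclidean norm at most $\lambda$. Therefore $4t^2/\epsilon=\sum_{i,j}|G_{ij}|\le t^{3/2}\lambda$, that is, $4\sqrt t\le\epsilon\lambda$. By Lemma 1, except with probability $3^{-t}$,

$$\|K-G\|\le\epsilon\lambda,\qquad\text{and hence}\qquad\|K\|\ge(1-\epsilon)\lambda>0.\tag{4}$$

**Power iteration.** Fix $K$ satisfying (4), and let $\mathbf u$ be a unit eigenvector of $K$ with eigenvalue $\pm\|K\|$. Some coordinate has $|u_i|\ge t^{-1/2}$. Given the other coordinates of $\mathbf y_0$, the event $|\mathbf u'\mathbf y_0|<t^{-5/2}$ confines the $i$-th one to an interval of length at most $2t^{-2}$. This event thus has probability at most $t^{-2}$.

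Outside this event, no $\mathbf y_j=K^j\mathbf y_0$ vanishes. Since $\|\mathbf y_0\|\le\sqrt t$,

$$\|\mathbf y_k\|\ge|\mathbf u'\mathbf y_k|=\|K\|^k\,|\mathbf u'\mathbf y_0|\ge t^{-3}\|K\|^k\|\mathbf y_0\|.$$

The ratios $\|\mathbf y_{j+1}\|/\|\mathbf y_j\|$ are nondecreasing, because $\|\mathbf y_j\|^2=\mathbf y_{j-1}'\mathbf y_{j+1}\le\|\mathbf y_{j-1}\|\,\|\mathbf y_{j+1}\|$. Using $k\ge3\epsilon^{-1}\ln t$, we get

$$\|K\mathbf v\|=\frac{\|\mathbf y_{k+1}\|}{\|\mathbf y_k\|}\ge\left(\frac{\|\mathbf y_k\|}{\|\mathbf y_0\|}\right)^{1/k}\ge t^{-3/k}\|K\|\ge(1-\epsilon)\|K\|.$$

With (4), this gives $\|G\mathbf v\|\ge(1-\epsilon)^2\lambda-\epsilon\lambda\ge(1-3\epsilon)\lambda$. As $G$ is PSD, we have $G^2\preceq\lambda G$, and so

$$\mathbf v'G\mathbf v\ge\|G\mathbf v\|^2/\lambda\ge(1-6\epsilon)\lambda.\tag{5}$$

**Rounding the vector.** Expand the square as in §3 for both vectors $\mathbf v_\pm=\frac12(|\mathbf v|\pm\mathbf v)$, and add. The cross terms cancel, leaving

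$$\mathbf v_+'G\mathbf v_++\mathbf v_-'G\mathbf v_-=\tfrac12\mathbf v'G\mathbf v+\tfrac12|\mathbf v|'G|\mathbf v|\ge\tfrac12\mathbf v'G\mathbf v.$$

This summed form is the inequality of Ganapathiraman et al. (2018), derived without their factorization. Since $\|\mathbf v_+\|^2+\|\mathbf v_-\|^2=1$, the left side is a weighted average of the objective values compared in step 5. By (5), the returned point has value at least $(\frac12-3\epsilon)\lambda\ge(\frac12-3\epsilon)\,\mathrm{OPT}$. The total failure probability is at most $3^{-t}+t^{-2}\le1/t$ for $t\ge2$. $\square$
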